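# Markov Random Systems Whose Large Subsystems Are Markovian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov system with zero probabilities need not factorize over the complete subgraphs of its graph. Moussouris showed that it does if every subsystem is Markovian too. We ask what survives when this is assumed only for subsystems containing at least s of the n ≥ 4 sites, the graph and the finite state spaces being arbitrary. Every zero is forced to come from a zero on a complete subgraph if and only if s < 2√n. Factorization is forced if and only if s ≤ 2 for even n, or s ≤ 3 for odd n. One step beyond these values, there are systems whose total variation distance from all Gibbs systems is arbitrarily near 1. For large n such examples need many states: with at most q states per site, factorization is forced once n ≥ Cs²q^s, where C is an absolute constant.

**KEY WORDS:** Markov field; Gibbs potential; strongly Markovian system; constraints; barriers.

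## 1. PRELIMINARIES

Let G be a graph on a set Z of n *sites*, each with a finite set of states. A *random system* is a probability distribution P on the product of these sets. We write ω_A for the substate of ω on A ⊆ Z, and P(ω_A) for its marginal probability. A state or substate is *allowed* if its probability is positive and *forbidden* otherwise. A *clan* is a set of pairwise linked sites, possibly empty. The other sites that are *not* linked to z form the set N(z). We abbreviate X ∪ {z} and X ∖ {z} to X + z and X − z.

The *subsystem* on U ⊆ Z is the marginal on U, with the graph induced by G. It is *Markovian* if

P(ω_U) P(ω_S) = P(ω_{A∪S}) P(ω_{B∪S})  (M)

for every ω and every partition of U into A, S, B with no link between A and B. For 2 ≤ s ≤ n we consider the condition

every subsystem with at least s sites is Markovian.  (M_s)

Thus (M_n) is the ordinary Markov property, and (M_2) defines the *strongly Markovian* systems of Moussouris.⁽¹⁾

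A function on the allowed states is *additive* if it is a sum of terms, each depending on one clan. A *Gibbs system* is a strictly positive system with log P additive. A system has the *barrier property* if every forbidden state has a forbidden substate on some clan. It *factorizes* if P is a product of nonnegative functions of clans. Equivalently, it has the barrier property and log P is additive.

Positive Markov systems are Gibbsian.⁽²⁾ Moussouris found that with constraints a Markov system can lack the barrier property, and can fail even to be a limit of Gibbs systems. He also showed that strongly Markovian systems always factorize. Our purpose is to find how far this last theorem extends along the scale (M_s). Its two halves have very different thresholds. The barrier property persists exactly while s < 2√n (Section 2). Additivity can fail already at s = 3 (Section 3), although it persists when n is large compared with s and the number of states (Section 4).

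Two consequences of (M_s) will be used repeatedly. First, suppose that i ∈ X and |X ∪ N(i)| ≥ s, and put S = (X − i) ∖ N(i). Apply (M) with A = {i} and B = N(i), and sum over the sites outside X. This gives

P(ω_X) P(ω_S) = P(ω_{S+i}) P(ω_{X−i}).  (1)

Second, define L_A(ω) = log P(ω_A) on the allowed states. If |U| ≥ s and i, j ∈ U are unlinked, then

L_U = L_{U−i} + L_{U−j} − L_{U−i−j}.  (2)

Iterating (2) gives a *reduction rule*: if |K| ≥ s − 2 and U is disjoint from K, then L_{U∪K} is an integer combination of the functions L_{C∪K} with C a clan in U. For s = 2 and K empty, this is the additivity of log P in a strongly Markovian system.

We pause to place the question among earlier results. Matúš and Studený⁽³⁾ gave a Markov system on the four-cycle that is not a Gibbs limit; see also Lauritzen.⁽⁴⁾ Geiger, Meek, and Sturmfels⁽⁵⁾ characterized factorizing systems and their limits by binomial equations and a support condition. They also used the graph of our Theorem 3 to produce equations of high degree. Chandgotia⁽⁶⁾ and Kahle and Sullivant⁽⁷⁾ replace positivity by assumptions on the support, whereas we assume only conditional independence. Paget⁽⁸⁾ applied the strong property to texture models. We know of no earlier determination of what happens between (M_2) and (M_n).

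## 2. THE THRESHOLD FOR BARRIERS

In a strongly Markovian system one finds a barrier by shrinking a forbidden substate until its domain is a clan. Under (M_s) this process can stall below s sites. We may restart it by adding sites, but these bring in new unlinked pairs. The following lemma says that a clan can nevertheless be reached when n > s²/4. It is proved in the appendix.

**Lemma 1.** Let H be a graph on n vertices. For w ∈ X, let d_X(w) count the neighbors of w outside X. Let 𝓕 be a nonempty family of vertex sets, closed under taking supersets, each member of which contains an edge. Suppose that

(R) if X ∈ 𝓕 contains an edge ij and |X| + d_X(i) ≥ s, then X − i ∈ 𝓕 or X − j ∈ 𝓕.

Then n ≤ s²/4.

**Theorem 1.** If s < 2√n, every system satisfying (M_s) has the barrier property.

*Proof.* Suppose that ω is forbidden but all its clan substates are allowed. Let H be the complement of G, and let 𝓕 consist of the sets X with P(ω_X) = 0. This family contains Z, is closed under supersets, and contains no clan.

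In the situation of (R), we have |X ∪ N(i)| ≥ s, and the left side of (1) vanishes. So X − i ∈ 𝓕 or S + i ∈ 𝓕. Since S + i ⊆ X − j, condition (R) holds. Lemma 1 now gives n ≤ s²/4, a contradiction. ∎

In this range, a system satisfying (M_s) factorizes if it is uniform on its allowed states. It also factorizes if it is a limit of Gibbs systems, since the additive functions form a closed subspace. Thus the infinite potential "wells" of Ref. 1 are never needed. The bound cannot be improved for any n ≥ 4.

**Theorem 2.** Let n ≥ 4 and s ≥ 2√n. There is a system on n sites that satisfies (M_s), is uniform on its allowed states, and is a limit of Gibbs systems, but lacks the barrier property.

*Proof.* Put t = ⌈2√n⌉, r = ⌊t/2⌋, and d = ⌈t/2⌉. Then r ≥ 2, r + d ≤ s, and r + 2 ≤ n ≤ rd. Divide Z as evenly as possible into r parts. Each part has at most d sites, and at least two parts have more than one site. Link two sites when they lie in different parts.

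A maximal clan F has one site in each part. Let ω^F be the state that shows a null symbol o at the sites of F, and the symbol F at all other sites. Give these states equal probabilities. The state that is o everywhere is forbidden, yet all its clan substates are allowed. So the barrier property fails.

As in the example of Ref. 3, the Markov conditions hold because separators determine the state. If A and B are nonempty and have no link between them, A ∪ B lies in one part. Hence |S| ≥ s − d ≥ r in every nontrivial instance of (M_s). Distinct allowed states ω^F and ω^{F′} agree only on F ∩ F′, which has fewer than r sites. So an allowed substate on S determines the whole state, and (M) follows.

It remains to find the limit representation. Suppose that all clan substates of ω are allowed, and that some site z shows a symbol F. Then ω agrees with ω^F outside the part of z. One of the other parts has a site outside F. That site shows F, and forces agreement on the part of z as well. So the only states without forbidden clan substates are the ω^F and the null state.

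Choose a site z_F ∉ F for each F, and define the clan sum

Φ(ω) = 1 − #{F : z_F shows F} + n · #{clans C : ω_C is forbidden}.

The first count is at most n. Thus Φ vanishes at each ω^F and is at least 1 elsewhere. After normalization, e^{−βΦ} tends to P as β → ∞. ∎

If the limit representation is not required, fewer than 2n states per site suffice. Label the sites by distinct residues modulo a prime p with n ≤ p < 2n, and let site z show ∏_{w∈F}(z − w). Distinct monic polynomials of degree r agree at fewer than r points, so (M_s) holds as before. The zero state is forbidden, and all its clan substates are allowed.

## 3. THE THRESHOLD FOR POTENTIALS

One might expect the positive probabilities to follow the zeros. The next example shows that they do not.

Let G_m have the 2m sites 1, 1′, …, m, m′, with all links present except those between i and i′. On this graph, (M_3) says that i and i′ are independent given any *nonempty* set of other sites. Of the m·2^{2m−2} independence statements that make up the strong property, only m are omitted.

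**Theorem 3.** Let m ≥ 2.

(a) There is a system on G_m, with 2^{m−1} + 2 states per site, that satisfies (M_3) and is not a limit of Gibbs systems.

(b) For every η > 0 there is a system on G_m, with finite state spaces, that satisfies (M_3) and has total variation distance at least 1 − η from every Gibbs system on G_m.

(c) Both statements hold on a graph with 2m + 1 sites if (M_3) is replaced by (M_4).

*Proof.* (a) The graph has J = 2^m maximal clans, which we put in a fixed order. Each contains exactly one of i and i′ for every i. Toss independent fair coins: a coin c_F ∈ {0, 1} for each maximal clan F, and one further coin y.

A site z is *quiet* if c_F = 0 for all F containing z. A quiet site shows y. Any other site shows the first F that contains it and has c_F = 1. Call the resulting state ω(c, y), and its distribution P.

Observing a site fixes certain coins and says nothing about the others. Hence, given any allowed substate σ, the coins remain independent. Sites i and i′ read disjoint sets of the coins c_F, so only y can couple them. Let σ be a nonempty allowed substate on other sites. If one of its sites is quiet, then y is fixed. If one of them shows F, then c_F = 1, so whichever of i, i′ lies in F does not read y. In either case i and i′ are independent given σ. This proves (M_3).

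For a function f on the allowed states, put

Δf = Σ_c (−1)^{|c|} f(ω(c, 0)),

where c ranges over {0, 1}^J and |c| is its number of ones. The complement of a maximal clan F is another maximal clan, whose coin is read by no site of F. So Δ annihilates every additive function.

Let P₀ be the system obtained by merging the two quiet symbols at each site, and let ω̄ be the merged version of ω. In P₀ no site reads y, so the argument above applies also to empty σ. Thus P₀ is strongly Markovian, and log P₀(ω̄) is additive. Moreover,

log P(ω) = log P₀(ω̄) + (g(ω) − 1) log 2,

where g is the indicator that no site is quiet.

Let u_z be the indicator that z is quiet, and compare

g = ∏_i (1 − u_i − u_{i′} + u_i u_{i′})  with  h = ∏_i (1 − u_i − u_{i′}).

Expanding h shows that it is additive. Sites i and i′ are both quiet only when c = 0. So g = h except at c = 0, where g = 0 and h = (−1)^m. Therefore

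Δ log P = (−1)^{m+1} log 2.  (3)

Every Gibbs system Q has Δ log Q = 0, and Δ involves only states allowed by P. So P is not a limit of Gibbs systems.

(b) Let each site record its states in k independent copies of (a). The resulting system P_k satisfies (M_3). Each c_F, and also y, is now a string of k bits.

Fix 0 < ε < 1, and suppose that a Gibbs system Q has Σ_ω min(P_k(ω), Q(ω)) ≥ 3ε. Call a state *typical* if εP_k ≤ Q ≤ P_k/ε there. The states violating either inequality contribute at most ε each way to the sum. So the typical states have P_k-probability at least ε.

Choose y and two strings c_F⁰, c_F¹ for each F, all independently and uniformly. For b ∈ {0, 1}^J, let ω^b be the state produced by y and the strings c_F^{b_F}. We use the standard count of boxes in a dense set (compare Erdős⁽⁹⁾). Apply the Cauchy–Schwarz inequality J times, duplicating one string c_F each time. It shows that all 2^J states ω^b are typical with probability at least ε^{2^J}.

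As in (a), Σ_b (−1)^{|b|} log Q(ω^b) = 0. Hence, with probability at least ε^{2^J},

|Σ_b (−1)^{|b|} log P_k(ω^b)| ≤ 2^J log(1/ε).  (4)

The sum in (4) consists of k independent, identically distributed, bounded terms, one for each copy. These terms are not constant: they can vanish, and they can take the value (3). By the central limit theorem, the probability of (4) tends to zero as k → ∞. That probability does not depend on Q, so no such Q exists for large k. Take 3ε ≤ η.

(c) Add a site that copies site 1 and is linked to every site but 1′. In a nontrivial instance of (M_4) we have |A ∪ B| ≤ 3, so S is nonempty. Identify the copy with site 1. Then either S determines one of A and B, or the condition is one already proved. Each clan still misses one of the coins c_F, so the rest of the argument is unchanged. ∎

For the converse we use an inversion formula on the marginals. Define

φ_A = Σ_{B⊆A} (−1)^{|A|−|B|} L_B,  so that  L_U = Σ_{A⊆U} φ_A.

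Also put τ(i, j | S) = L_{S+i+j} − L_{S+i} − L_{S+j} + L_S. Grouping terms gives, for distinct i, j ∈ A,

φ_A = Σ_{S⊆A−i−j} (−1)^{|A|−|S|} τ(i, j | S).  (5)

Under (M_s), τ(i, j | S) vanishes when i, j are unlinked and |S| ≥ s − 2.

**Theorem 4.** Suppose that a system on n ≥ 3 sites satisfies (M_3) but does not factorize. Then n = 2m and G = G_m. Moreover, the number q of states at any site satisfies q(q − 1) ≥ 2^m.

*Proof.* The barrier property holds by Theorem 1, so L_Z is not additive. In particular G is not complete.

If A contains an unlinked pair i, j, then (5) gives φ_A = (−1)^{|A|} τ(i, j | ∅). Taking A = Z shows that τ(i, j | ∅) is the same function θ for every unlinked pair. Since Σ_{A⊆Z} (−1)^{|A|} = 0, we obtain

L_Z = Σ_C φ_C − θ Σ_C (−1)^{|C|},

with both sums over clans. Thus θ is not additive, and its coefficient is not zero.

If some site were linked to all others, adding or removing it would pair off the clans, and the coefficient would vanish. If some site i were unlinked to two sites j and k, then (M) on {i, j, k} would give θ = 0. So every site has exactly one unlinked partner, and G = G_m.

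There is a state a of site 1 such that, among the allowed states showing a there, no maximal clan containing site 1 determines θ. Otherwise, splitting θ according to the state of site 1 would make it additive. For each of the 2^{m−1} maximal clans F containing site 1, choose two allowed states that show a at site 1, agree on F, and have different θ. Since the pair 1, 1′ determines θ, they show different states b, b′ at site 1′.

Suppose that two such clans F and F* give the same set {b, b′}. Choose an unlinked pair with k ∈ F and k′ ∈ F*. Let e be the state of k in the two states chosen for F, and f the state of k′ in those chosen for F*. The substates (a, b, e) and (a, b, f) are allowed. By (M) on {1, 1′, k, k′}, so is (a, b, e, f). Likewise (a, b′, e, f) is allowed. But (e, f) determines θ, while (a, b) and (a, b′) give it different values. This is a contradiction.

So site 1′ has at least 2^{m−1} unordered pairs of states. The same argument applies to every site. ∎

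The graph in Theorem 3(a) is therefore the only possible one, and exponentially many states are necessary. Since (M_2) implies factorization, Theorems 1–4 settle both thresholds.

**Corollary.** Let n ≥ 4 and 2 ≤ s ≤ n. Consider all systems on n sites, with arbitrary graphs and finite state spaces, that satisfy (M_s).

(i) They all have the barrier property iff s < 2√n.

(ii) They all factorize iff s = 2, or s = 3 and n is odd. The same criterion decides whether they are all limits of Gibbs systems.

## 4. SYSTEMS WITH FEW STATES

When the number of states is bounded, the factorization theorem itself can be improved. We need a counting lemma of the kind introduced by Alon, Ben-David, Cesa-Bianchi, and Haussler.⁽¹⁰⁾ The appendix adapts their argument.

Consider D disjoint pairs of sites, each site having at most q states. A *transversal* contains one site from each pair, and a *word* is a substate on a transversal. Let ξ be a substate on the union of some of the pairs. A family of words *shatters* ξ if the restriction of ξ to each transversal of those pairs extends to a word of the family.

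**Lemma 2.** Let t = 2Dq², and let h, b be positive integers with 2^h > t^b. Any family of at least t^h words with distinct domains shatters a substate on b pairs.

**Theorem 5.** There is an absolute constant C with the following property. If a system satisfies (M_s), has at most q ≥ 2 states per site, and has n ≥ Cs²q^s sites, then it factorizes.

*Proof.* We may assume s ≥ 3. Theorem 1 supplies the barrier property, so we must show that L_Z is additive.

(a) *Removing sites with many unlinked partners.* Call v *remote* if |N(v)| ≥ s. For such v, Eq. (1) shows that L_{T+v} − L_T depends on the set T ⊆ Z − v only through T ∖ N(v). In particular τ(v, j | S) = 0 for all j ∈ N(v) and all S.

Now let i, j be an unlinked pair not containing v, and let v ∉ S. The difference τ(i, j | S + v) − τ(i, j | S) is unchanged when we add N(v) ∖ {i, j} to S. After that addition both terms vanish. Hence

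τ(i, j | S + v) = τ(i, j | S).  (6)

If there are at least s remote sites, (6) lets us enlarge any S to at least s − 2 sites. Then (5) gives φ_A = 0 for every nonclan A, and we are done.

Otherwise, let Z′ be the set of sites that are not remote, so |Z′| > n − s. If a nonclan A contains a remote site, the terms of (5) vanish or cancel in pairs by (6). So L_Z − L_{Z′} is additive, and we may work within Z′. If s − 2 of its sites are linked to all its other sites, the reduction rule shows that L_{Z′} is additive. We may therefore assume that fewer than s sites of Z′ lack an unlinked partner in Z′.

By repeated use of (2), L_{Z′} is a combination of clan terms and functions L_X with |X| equal to s − 2 or s − 1. Fix such an X ⊆ Z′. It suffices to prove that L_X is additive.

(b) *Finding a clan that simplifies L_X.* Put D = C₀q^s, t = 2Dq², and h = ⌊2s log₂ t⌋ + 1. We have h log₂ t = O(s(log C₀ + s log q)²) and s³(log q)² = O(q^s). So for a large absolute integer C₀,

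2^{D − q^s} ≥ t^h.  (7)

Choose D disjoint unlinked pairs in Z′ ∖ X, each fully linked to X and to the other pairs. This can be done greedily. At any stage, at most s²(s + 2D) sites of Z′ lie within two steps of X or of an earlier pair, in the complement of the graph on Z′. For large C, some other site of Z′ has an unlinked partner in Z′, and these two form the next pair.

For an allowed word α, let E(α) be the set of substates σ on X such that σα is allowed. Call a function on a set of such substates *local* if it is a sum of functions of clans in X. Call α *bad* if log P(σ) is not local on E(α).

Suppose that some transversal F carries no bad word. Splitting L_X according to the word on F writes it as a sum of functions of the clans F ∪ C, with C a clan in X. Then L_X is additive, as required.

(c) *Not every transversal carries a bad word.* Suppose the contrary. There are at most 2^{q^s} possible sets E(α). By (7), at least t^h bad words with distinct domains have the same set E. By Lemma 2, they shatter a substate ξ on a union Y of 2s pairs.

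For each σ ∈ E, the substate σξ is allowed. Indeed, σξ_T is allowed for every transversal T of Y. Since |X| ≥ s − 2, condition (M) lets us join the two sites of one pair after another.

For each clan K ⊆ Y, define g_K(σ) = log P(σξ_K) on E. We show by downward induction on |K| that g_K is local. For |K| ≥ s − 2 this is the reduction rule.

For smaller K, let Y′ be the union of the p ≥ s pairs of Y that K does not meet. Since |X| ≥ s − 2, we can apply (2) to these pairs in turn, obtaining

L_{X∪K∪Y′} = Σ_T (−1)^{p−|T|} L_{X∪K∪T},

where T runs over the clans in Y′. Evaluate both sides at σξ. The left side is local by the reduction rule, because |K ∪ Y′| ≥ s − 2. The terms with T nonempty are local by induction. So the remaining term ±g_K is local as well.

For K empty, this says that log P(σ) is local on E. That contradicts the choice of bad words. ∎

## 5. SUGGESTIONS FOR FURTHER WORK

The thresholds of the Corollary are exact when the state spaces are unrestricted. For a fixed number q of states we have only sufficient conditions: s < 2√n for barriers, and s up to (1 − o(1)) log_q n for factorization. We do not claim that either is sharp. What are the true orders for binary systems, and do they still differ?

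The least number of states per site in a nonfactorizing (M_3) system on n = 2m sites lies between 2^{m/2} and 2^{m−1} + 2. What is the correct exponent? For a larger fixed s, Theorem 5 gives only a polynomial lower bound. Do polynomially many states ever suffice?

Finally, our extremal graphs are very dense. Can the two thresholds of an individual graph be read off from its structure?

## APPENDIX

**Proof of Lemma 1.** Suppose that n > s²/4. Then

n > uv whenever u, v ≥ 0 and u + v ≤ s.  (A1)

The *rank* of an edge ij in a set X is max(d_X(i), d_X(j)). Choose X ∈ 𝓕 so that the least rank ρ of its edges is as large as possible. Subject to this, minimize the number of edges of rank ρ. Subject to both, maximize x = |X|. Write d = d_X, and fix an edge ij in X with d(i) ≤ d(j) = ρ.

The choice of X has the following consequence.

(∗) Let X′ ⊆ X omit i or j. Let T be disjoint from X and have no edge to X′. If every edge inside T has rank greater than ρ in X′ ∪ T, then X′ ∪ T ∉ 𝓕.

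Indeed, no vertex of X′ loses an outside neighbor. So every edge of X′ ∪ T has rank at least ρ, and fewer edges have rank ρ than in X.

*Step 1: the size of X.* By (R) and (∗) with T empty, x + ρ ≤ s − 1.

Every p ∉ X has a neighbor w ∈ X with d(w) ≤ ρ + 1. Otherwise X + p would have the same least rank and the same edges of that rank, contrary to the maximality of x.

Recall that d(i), d(j) ≤ ρ. If some vertex of X had d > ρ + 1, we would get

n ≤ x + (x − 1)(ρ + 1) − 2 < (x − 1)(ρ + 2),

contrary to (A1). So d ≤ ρ + 1 throughout X, and n ≤ x(ρ + 2). By (A1) again, x + ρ + 2 > s. Hence

x + ρ = s − 1.  (A2)

*Step 2: counting the edges that leave X.* Let A = {w ∈ X : d(w) = ρ + 1} and a = |A|, so a ≤ x − 2. Define the nonnegative integers

δ = Σ_{w∈X∖A} (ρ − d(w)),  γ = Σ_{p∉X} (number of neighbors of p in X − 1).

The number of edges leaving X equals both xρ + a − δ and n − x + γ. Thus

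n = x(ρ + 1) + a − δ − γ.

By (A1) and (A2), n exceeds both x(ρ + 1) and (x − 1)(ρ + 2). Using a ≤ x − 2 for the second comparison, we find

δ + γ < a,  δ + γ < ρ.  (A3)

In particular ρ ≥ 1.

*Step 3: private neighbors.* Call p ∉ X a *private neighbor* of w if w is its only neighbor in X. At most γ outside vertices are not private, and at most 2γ edges join them to X. So each of i, j has at least ρ − δ − γ ≥ 1 private neighbors. Fix one for each, and call them z_i and z_j.

Put B = A ∪ {i, j} if d(i) = ρ, and B = A otherwise. The vertices of B have more than 2ρ private neighbors in all. In the first case their number is at least

2ρ + a(ρ + 1) − 2γ > 2ρ.

In the second case δ ≥ 1, so 0 ≤ γ ≤ a − 2 by (A3). Their number is then at least

a(ρ + 1) − 2(a − 2) = (a − 2)(ρ − 1) + 2ρ + 2 > 2ρ.

Call z_i or z_j *sparse* if it has at most ρ neighbors outside X. By this count, some w ∈ B has a private neighbor p that is adjacent to no sparse member of {z_i, z_j}.

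*Step 4: two exchanges.* By the definition of B, one of i, j differs from w and has d = ρ. That vertex is not adjacent to p. So by (A2), rule (R) applies to the edge ij in X + p, and X + p − e ∈ 𝓕 for some e ∈ {i, j}. By (∗) with T = {p}, we have e ≠ w. Hence z_e ≠ p, and

Y = X − e + p + z_e

is a member of 𝓕 with x + 1 vertices.

We claim that d_Y(w) ≥ ρ. The only outside neighbor that w has lost is p. If w ∈ A, it had ρ + 1 of them. Otherwise {w, e} = {i, j}, so w had ρ of them and has gained e.

Thus (R) applies to the edge wp in Y, and Y − p or Y − w belongs to 𝓕. The first is excluded by (∗) with T = {z_e}.

The second is (X − e − w) ∪ {p, z_e}, and neither p nor z_e has a neighbor in X − e − w. If p and z_e are adjacent, then z_e is not sparse. It then has at least ρ neighbors outside X other than p, and it also has the neighbor e. So the edge pz_e, if present, has rank greater than ρ in Y − w. Hence (∗) excludes this set too, and we have a contradiction. ∎

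**Proof of Lemma 2.** We show by induction on h ≥ 0 that t^h words with distinct domains shatter at least 2^h substates. For h = 0, the empty substate is shattered.

For h ≥ 1, group the words into t^h/2 couples. For each couple there is a pair of sites k, k′ such that one word assigns a state e to k and the other assigns a state f to k′. There are at most Dq² possibilities for these data, so at least t^{h−1} couples share them. This gives two families of t^{h−1} words, one showing e at k and the other showing f at k′.

Each family shatters at least 2^{h−1} substates, none of which involves the pair k, k′. Their union shatters all these substates. It also shatters ξef whenever both families shatter ξ. So it shatters at least 2^h substates.

At most t^b substates are defined on unions of fewer than b pairs. Since 2^h > t^b, some shattered substate involves at least b pairs. Its restriction to b of them is shattered as well. ∎
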